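\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\y}{\mathbf{y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avar}{\operatorname{avar}}
\newcommand{\ineff}{\operatorname{ineff}}
\newcommand{\bEV}{\hat b_{\rm EV}}
\newcommand{\tGEV}{\hat\theta_{\rm GEV}}
\newcommand{\cGEV}{\hat c_{\rm GEV}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\title{A short proof of the asymptotic near-efficiency of the CGEM-EV
estimating functions for Mat\'ern models with measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a Gaussian Mat\'ern process of known regularity $\nu>0$ be observed on a
grid of step $\delta$, in white noise of known variance. Girard's CGEM-EV
method estimates the variance empirically and then finds the range from one
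scalar equation. Girard proved that, as $\delta\downarrow0$, its large-$n$
inefficiency relative to maximum likelihood tends to an explicit function of
$\nu$ for the variance and the range, and to $1$ for the microergodic
parameter. We give a short self-contained proof, for every $\nu$ and every
signal-to-noise ratio. The two methods have one estimating equation in common.
Eliminating it gives a single variance formula, in which they differ by one
number, and all the inefficiency limits then follow from one change of
frequency scale. We also obtain an explicit admissible range for $\delta$ and
show that, contrary to a conjecture of Girard, local well-posedness can fail
outside it.
\end{abstract}

\section{Introduction}

Let $Z$ be a centered stationary Gaussian process on $\RR$ with spectral
density $\omega\mapsto b\,\theta^{-1}\varphi_\nu(\omega/\theta)$, where
\[
\varphi_\nu(x):=\frac{C_\nu}{(1+x^2)^{\nu+1/2}},\qquad
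C_\nu:=\frac{\Gamma(\nu+1/2)}{\sqrt\pi\,\Gamma(\nu)},\qquad
\int_\RR\varphi_\nu=1. \tag{1.1}
\]
The index $\nu>0$ is known. The parameters of interest are the variance $b>0$,
the inverse range $\theta>0$, and the microergodic parameter
$c:=b\theta^{2\nu}$ (Zhang, 2004). A subscript $0$ marks their true values.
The data are $Z(\delta),\dots,Z(n\delta)$ plus an independent Gaussian white
noise of known variance. We rescale the data so that this variance is $1$;
thus $b$ is the signal-to-noise ratio, and the model for the observed vector is
\[
\y\sim N(0,\Sigma),\qquad \Sigma:=I_n+bR_\theta,\qquad
[R_\theta]_{jk}:=K(\delta\theta|j-k|),\qquad
K(z):=\int_\RR\varphi_\nu(x)e^{ixz}dx. \tag{1.2}
\]

The ``conditional Gibbs-energy mean and empirical variance'' (CGEM-EV) method
of Girard (2009) takes $\bEV:=\y^T\y/n-1$. With $b$ fixed at this value, it
takes for $\tGEV$ a root of
\[
{\rm CGEM}(b,\theta)=b,\qquad\text{where}\quad
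{\rm CGEM}(b,\theta):=\frac{b^2}{n}\,\y^T\Sigma^{-1}R_\theta\Sigma^{-1}\y
+\frac bn\tr\Sigma^{-1}. \tag{1.3}
\]
Finally $\cGEV:=\bEV\tGEV^{2\nu}$. Girard compares these estimates with those
of maximum likelihood (ML) by letting first $n\to\infty$ and then
$\delta\downarrow0$, in the manner of Stein (1999, Chapter 3). His main result
(his Theorem 4.1, completed by his Theorems 3.3, 4.0 and 4.2) is that they are
asymptotically normal, and that the ratio of their asymptotic variances to
those of ML tends to $1$ for $c$, and to
\[
\ineff(\nu):=\frac{C_{\nu+1}^2}{C_{2\nu+1/2}\,C_{3/2}}
=\frac{\sqrt\pi}{2}\,
\frac{\Gamma(\nu+3/2)^2\,\Gamma(2\nu+1/2)}{\Gamma(\nu+1)^2\,\Gamma(2\nu+1)}
\tag{1.4}
\]
for both $b$ and $\theta$. The no-noise case is treated in Girard (2016).

The original proof is the only one we know. It computes the limits of the
estimating function and of its derivatives uniformly over the parameter set,
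and applies two general theorems from Kessler et al.\ (2012). The covariance
matrices of CGEM-EV and of ML are derived separately. They are compared through
three lemmas and a corollary, which involve two frequency scales and rest in
part on the no-noise paper. We prove the four theorems with the following
simplifications.

\begin{itemize}
\item As Girard observes, (1.3) is the likelihood equation for $b$, so both
methods solve it. We project it out of the remaining equation of each method.
The linearized system becomes diagonal, and the single formula (4.2) gives all
six variances, with no matrix to invert.

\item In that formula the information about $c$ matters only through being of
larger order than $\delta$, which is Fatou's lemma. The second frequency scale
therefore disappears from the proof of every inefficiency limit, and the
no-noise case is not needed.

\item Limits are computed at the true parameter only, and a consistent root
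comes from a change of sign. No general theorem on estimating equations is
used.
\end{itemize}

The individual tools are classical. Projecting out a score goes back at least
to Neyman (1959); see also Cox and Reid (1987). Parke (1986) simplified in a
similar spirit the variance of the pseudo-ML estimates of Gong and Samaniego
(1981), and Cai et al.\ (2026) orthogonalize scores in another high-frequency
Gaussian model. The change of sign is the argument of Cram\'er (1946). From
Girard (2009, 2016) we borrow identity (2.2), the use of dominated convergence
after rescaling, and the computation in Lemma 2.2, which here serves only to
put one equivalent in closed form. Everything that we use from these sources is
proved below.

Section 2 sets out the small-$\delta$ facts, Section 3 treats consistency, and
Section 4 proves the main theorem. The lemmas are proved in the Appendix.

\section{Further notation and small-$\delta$ properties of the spectral
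densities}

An integral without limits is over $[-\pi,\pi]$. Put $\alpha:=\delta\theta$.
Folding the integral in (1.2) gives
$[R_\theta]_{jk}=\int g_\nu(\lambda)e^{i(j-k)\lambda}d\lambda$, with
\[
g_\nu(\lambda):=\frac1\alpha\sum_{k\in\mathbb Z}
\varphi_\nu\Big(\frac{\lambda+2\pi k}{\alpha}\Big),\qquad \int g_\nu=1.
\tag{2.1}
\]
For every $\nu>0$ this series converges locally uniformly in
$(\lambda,\theta)$. Since $C_{\nu+1}/C_\nu=(2\nu+1)/(2\nu)$, termwise
differentiation gives
\[
\theta\,\partial_\theta g_\nu=2\nu\,(g_\nu-g_{\nu+1}). \tag{2.2}
\]
By iteration, all $\theta$-derivatives of $g_\nu$ are continuous in
$(\lambda,\theta)$. Also, the Fourier transform of
$\varphi_\nu(x)=(\sqrt\pi\,\Gamma(\nu))^{-1}
\int_0^\infty r^{\nu-1/2}e^{-r(1+x^2)}dr$ is
\[
K(z)=\frac1{\Gamma(\nu)}\int_0^\infty r^{\nu-1}e^{-r-z^2/(4r)}dr,
\qquad\text{so that } K>0 \text{ and } K'<0 \text{ on }(0,\infty). \tag{2.3}
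\]

From now on $\alpha$ and all functions of $\lambda$ are taken at
$(b_0,\theta_0)$. The proof uses three functions,
\[
u:=g_\nu+\frac1{2\pi b_0},\qquad a:=\frac{g_\nu}{u},\qquad
s:=\frac{g_{\nu+1}}{u},\qquad\text{which satisfy}\quad \int ua=\int us=1.
\tag{2.4}
\]
Here $a\in(0,1)$ is Girard's filter $a_0$. We write
\[
U:=\int u^2,\qquad A:=\int a^2,\qquad S:=\int s^2,\qquad
q:=\frac1A\int as,\qquad
\rho(x):=\frac{\varphi_{\nu+1}(x)}{\varphi_\nu(x)}
=\frac{C_{\nu+1}/C_\nu}{1+x^2}.
\]

\head{Lemma 2.1.} {\itshape 1) For $|x|\le\pi/\alpha$, with $\kappa_\nu$
depending only on $\nu$,
\[
0\le\alpha g_\nu(\alpha x)-\varphi_\nu(x)\le\kappa_\nu\alpha^{2\nu+1},
\qquad 0<s(\alpha x)\le\rho(x). \tag{2.5}
\]
2) As $\delta\downarrow0$,
\[
\alpha U\to\int_\RR\varphi_\nu^2,\qquad
\frac S\alpha\to\int_\RR\rho^2,\qquad
\frac A\alpha\to\infty,\qquad qA=O(\alpha).
\]
In particular $q\to0$.}

\bigskip
The next lemma is needed only for the last member of (4.3).

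\head{Lemma 2.2.} {\itshape With $p:=2\nu+1$, as $\delta\downarrow0$,
\[
A\sim2\,\Gamma(2-1/p)\,\Gamma(1+1/p)\,(2\pi C_\nu c_0\delta^{2\nu})^{1/p}.
\]}

\section{Consistency}

In this section $\delta$ is fixed and $n\to\infty$. We use the coordinates
\[
\eta=(\gamma,t):=\big(\log(c/c_0),\ 2\nu\log(\theta/\theta_0)\big),
\qquad\text{so that}\quad \log(b/b_0)=\gamma-t.
\]
The true value is $\eta=0$. By (2.2), at every parameter value,
\[
\partial_\gamma(bg_\nu)=bg_\nu,\qquad \partial_t(bg_\nu)=-bg_{\nu+1}.
\tag{3.1}
\]
Thus $(a,-s)$ is the gradient at $0$ of the log spectral density of the data.
To each label $w\in\{u,a,s\}$ we attach an estimating function
\[
Q_w(\eta):=\frac{2\pi}{n}\big(\y^TM_w\y-\tr M_w\Sigma\big),
\]
where all matrices are taken at $\eta$, and
\[
M_u:=\frac{I_n}{2\pi b},\qquad
M_a:=\Sigma^{-1}(\partial_\gamma\Sigma)\Sigma^{-1},\qquad
M_s:=-\Sigma^{-1}(\partial_t\Sigma)\Sigma^{-1}.
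\]
Since $\partial_\gamma\Sigma=bR_\theta=\Sigma-I_n$, we have
\[
Q_u=\bEV/b-1,\qquad Q_a=2\pi\big({\rm CGEM}(b,\theta)/b-1\big). \tag{3.2}
\]
The gradient of the log-likelihood is $\frac{n}{4\pi}(Q_a,-Q_s)$. Hence
\emph{CGEM-EV solves $Q_a=Q_u=0$, and the likelihood equations are
$Q_a=Q_s=0$.} By a consistent root we mean an estimate which tends in
probability to the true value, and solves the equations with probability
tending to $1$. On events of vanishing probability, such as $\{\bEV\le0\}$,
estimates may be defined arbitrarily.

\head{Lemma 3.1.} {\itshape 1) The vector $(\sqrt n\,Q_w(0))_{w\in\{u,a,s\}}$
converges in law to a centered Gaussian vector with covariances
$4\pi\int ww'$.

\noindent 2) $\nabla Q_w(0)\to(-\int wa,\int ws)$ in probability. For any
random $\eta_n=(\gamma_n,t_n)$ tending to $0$ in probability,
\[
Q_w(\eta_n)=Q_w(0)-\gamma_n\int wa+t_n\int ws+o_P(1)\,|\eta_n|. \tag{3.3}
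\]}

\head{Lemma 3.2.} {\itshape Any maximizer of the likelihood over a compact
subset of $(0,\infty)^2$ containing $(b_0,\theta_0)$ tends to $(b_0,\theta_0)$
in probability.}

\bigskip
As in Girard (2009), ML is taken over a compact rectangle
$B\times\Theta\subset(0,\infty)^2$ with $(b_0,\theta_0)$ in its interior. By
Lemma 3.2 it is a consistent root of $Q_a=Q_s=0$.

Put $h:=\partial_\theta\log g_\nu=(2\nu/\theta_0)(1-s/a)$. Then
\[
\int a^2h=\frac{2\nu}{\theta_0}A(1-q),\qquad
\int a^2\Big(h-\frac{2\nu}{\theta_0}\Big)=-\frac{2\nu}{\theta_0}Aq. \tag{3.4}
\]
At fixed $b$ we have
$\partial_\theta=(2\nu/\theta)(\partial_\gamma+\partial_t)$. So, by (3.2) and
Lemma 3.1, $\partial_\theta{\rm CGEM}(b_0,\theta_0)$ tends in probability to
$-b_0(2\pi)^{-1}\int a^2h$. Girard assumes that $\delta$ is below a threshold
$\bar\delta(\nu,b_0,\theta_0)$ chosen to make this limit negative, that is, to
make $q<1$. We shall only assume $q\ne1$.

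\head{Theorem 3.3.} {\itshape We have $q<1$ for all small $\delta$. Whenever
$q\neq1$, equation (1.3) with $b=\bEV$ has a consistent root $\tGEV$.}

\medskip\noindent\textbf{Proof.} The first claim is in Lemma 2.1. By (3.2) and
Lemma 3.1, $\hat\beta:=\log(\bEV/b_0)=O_P(n^{-1/2})$. The equation to be solved
is $Q_a(\hat\beta+t,t)=0$. At $t=\pm n^{-1/4}$, (3.3) gives
\[
n^{1/4}Q_a(\hat\beta+t,t)=\mp A(1-q)+o_P(1).
\]
With probability tending to $1$ these two values have opposite signs. By
continuity there is then a root in $[-n^{-1/4},n^{-1/4}]$, and we take the
smallest one in this interval.\eop

\head{Remark 3.4.} Girard (2009, Remark 3.2) leaves $\bar\delta$ unspecified,
and conjectures that the limit of $\partial_\theta{\rm CGEM}(b_0,\theta_0)$ is
nonzero for every $\delta$. Both points can be settled here, although neither
is needed below. Put $x_\nu:=2\int_\RR\rho=\pi(2\nu+1)/\nu$. Then
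\[
\delta\theta_0\le\min\big\{\pi/x_\nu,\ 2\pi b_0\,\varphi_\nu(x_\nu)\big\}
\quad\Longrightarrow\quad q<1. \tag{3.5}
\]
Indeed, under this condition (2.5) gives $a(\alpha x)\ge1/2$ for
$|x|\le x_\nu$, whence $A\ge\alpha x_\nu/2=\alpha\int_\RR\rho>\int as$.

Now fix $\delta$ and $\theta_0$ with $\delta\theta_0\le\pi/x_\nu$, and let
$b_0$ vary. For large $b_0$, (3.5) gives $q<1$. As $b_0\downarrow0$,
$2\pi b_0u\to1$ uniformly, so $q\to\int g_\nu g_{\nu+1}/\int g_\nu^2$. This
limit exceeds $1$, since (2.2), Parseval's identity and (2.3) give
\[
2\nu\int g_\nu(g_\nu-g_{\nu+1})
=\frac1\pi\sum_{j\ge1}\alpha j\,K(\alpha j)K'(\alpha j)<0.
\]
By continuity $q=1$ for some $b_0>0$. So in the noisy model the conjecture
fails, for every $\nu>0$.

\section{Mean squared error inefficiencies for the variance, range and
microergodic parameters}

We write $\avar(\cdot)$ for the variance of the limit law of $\sqrt n$ times
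the error of an estimate, $\delta$ being fixed. The large-$n$ mean squared
error is $\avar(\cdot)/n$. We first treat both methods at once.

\head{Proposition 4.1.} {\itshape Assume $q\ne1$. Let
$\hat\eta=(\hat\gamma,\hat t)$ be a consistent root of $Q_a=Q_w=0$, where $w=u$
(CGEM-EV) or $w=s$ (ML). Put
\[
V_u:=\frac{U-1/A}{(1-q)^2},\qquad V_s:=\frac1{S-q^2A}. \tag{4.1}
\]
Then $\sqrt n\,(\hat\gamma-q\hat t,\ \hat t\,)$ converges in law to
$N\big(0,\,4\pi\operatorname{diag}(1/A,V_w)\big)$. The corresponding estimates
of $b,\theta,c$ are asymptotically normal about the true values, with
\[
\frac{\avar(\hat b)}{4\pi b_0^2}=\frac1A+(1-q)^2V_w,\qquad
\frac{\avar(\hat\theta)}{4\pi\theta_0^2}=\frac{V_w}{4\nu^2},\qquad
\frac{\avar(\hat c)}{4\pi c_0^2}=\frac1A+q^2V_w. \tag{4.2}
\]}

\noindent\textbf{Proof.} Put $m:=A^{-1}\int wa$ and $w^\perp:=w-ma$, so that
$\int w^\perp a=0$. By (2.4), $u^\perp=u-a/A$ and $s^\perp=s-qa$, and
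\[
\int(u^\perp)^2=U-\frac1A,\qquad \int u^\perp s=1-q,\qquad
\int(s^\perp)^2=\int s^\perp s=S-q^2A.
\]
The last quantity is positive, because $\int us^\perp=1-q\ne0$. So in both
cases $\int w^\perp s\ne0$ and
$V_w=\int(w^\perp)^2\big/\big(\int w^\perp s\big)^2$. By (3.3), the equations
$Q_a=0$ and $Q_w-mQ_a=0$ read
\[
A(\hat\gamma-q\hat t\,)=Q_a(0)+o_P(1)|\hat\eta|,\qquad
-\hat t\int w^\perp s=Q_w(0)-mQ_a(0)+o_P(1)|\hat\eta|.
\]
They imply $|\hat\eta|\le O_P(n^{-1/2})+o_P(1)|\hat\eta|$. Hence
$\hat\eta=O_P(n^{-1/2})$, and both remainders are $o_P(n^{-1/2})$. By Lemma
3.1, the two right-hand sides multiplied by $\sqrt n$ have a centered Gaussian
limit, with variances $4\pi A$ and $4\pi\int(w^\perp)^2$ and covariance
$4\pi\int w^\perp a=0$. This is the first claim. The delta method gives (4.2),
since
\[
\log\frac{\hat b}{b_0}=(\hat\gamma-q\hat t\,)-(1-q)\hat t,\qquad
\log\frac{\hat\theta}{\theta_0}=\frac{\hat t}{2\nu},\qquad
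\log\frac{\hat c}{c_0}=(\hat\gamma-q\hat t\,)+q\hat t. \tag*{$\square$}
\]

Let $I^1,I^2,I^3$ be the ratios of the asymptotic variance of CGEM-EV to that
of ML, for $b,\theta,c$ respectively. Let $I^0$ be the same ratio for $b$ when
$c_0$ is known, the likelihood being then maximized over $b\in B$ subject to
$b\theta^{2\nu}=c_0$. Put $J:=AU-1$. This is Girard's weighted coefficient of
variation $J_{a_0^2}(g_0/a_0^2)$, which appears as $J_{b_0,\theta_0}(g_0)$ in
his Theorem 4.2. The following statement contains his Theorems 4.0, 4.1 and
4.2.

\head{Theorem 4.2.} {\itshape Let $\nu,b_0,\theta_0>0$. Assume $q\ne1$, which
holds for all small $\delta$, and let $\tGEV$ be any consistent root of (1.3)
with $b=\bEV$.

\noindent 1) As $n\to\infty$, the variables $\sqrt n(\bEV-b_0)$,
$\sqrt n(\tGEV-\theta_0)$ and $\sqrt n(\cGEV-c_0)$ converge in law to
$N(0,4\pi{\rm v}_i)$, for $i=1,2,3$ respectively, where
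\[
{\rm v}_1=b_0^2\int\frac{g_\nu^2}{a^2},\qquad
{\rm v}_2=\frac{J\int a^2}{(\int a^2h)^2},\qquad
{\rm v}_3=\frac{c_0^2}{\int a^2}
\bigg(1+J\,\frac{\big(\int a^2(h-2\nu/\theta_0)\big)^2}{(\int a^2h)^2}\bigg).
\]
2) As $\delta\downarrow0$, each of $I^0$, $I^1$ and $I^2$ tends to
$\ineff(\nu)$.

\noindent 3) As $\delta\downarrow0$, $I^3\to1$. Moreover, with $p=2\nu+1$,
\[
4\pi{\rm v}_3\sim\avar(\hat c_{\rm ML})\sim\frac{4\pi c_0^2}{\int a^2}
\sim\frac{2\pi c_0^2\,(2\pi C_\nu c_0)^{-1/p}}
{\Gamma(2-1/p)\,\Gamma(1+1/p)}\,\delta^{-2\nu/p}. \tag{4.3}
\]}

\noindent\textbf{Proof.} Part 1 is (4.2) for $w=u$, rewritten with
$V_u=J/(A(1-q)^2)$, $u=g_\nu/a$ and (3.4).

Let $\delta\downarrow0$. By Lemma 2.1, $q\to0$, $\alpha/A\to0$ and
$q^2A=o(\alpha)$. Hence, by (4.1) and (1.1),
\[
\alpha V_u\to\int_\RR\varphi_\nu^2=\frac{C_\nu^2}{C_{2\nu+1/2}},\qquad
\frac1{\alpha V_s}\to\int_\RR\rho^2=\frac{C_{\nu+1}^2}{C_\nu^2\,C_{3/2}}.
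\]
Multiplying these limits gives $I^2=V_u/V_s\to\ineff(\nu)$. For either method
$V_w$ has exact order $1/\alpha$, so $AV_w\to\infty$ and $q^2AV_w\to0$. Thus
(4.2) gives
\[
\avar(\hat b)\sim4\pi b_0^2V_w,\qquad \avar(\hat c)\sim4\pi c_0^2/A.
\]
Therefore $I^1\sim I^2$ and $I^3\to1$. Lemma 2.2 supplies the last member of
(4.3).

When $c_0$ is known, $\gamma=0$, and by Lemma 3.2 ML is a consistent root of
$Q_s(0,t)=0$. Now (3.3) reads $-S\hat t=Q_s(0)+o_P(1)|\hat t|$. So
$\hat b=b_0e^{-\hat t}$ has asymptotic variance $4\pi b_0^2/S$, and
$I^0=US\to\ineff(\nu)$ by Lemma 2.1.\eop

\head{Remark 4.3.} Since $\int u^\perp s=\int u^\perp s^\perp$, the efficiency
$1/I^2$ is exactly the squared cosine of the angle between $u^\perp$ and
$s^\perp$ in $L^2[-\pi,\pi]$. By (4.2), $I^1$ and $I^3$ are weighted means of
$1$ and $I^2$. So both lie in $[1,I^2]$ for every $\delta$ with $q\ne1$.

\section{Discussion}

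The proof explains why the limit (1.4) does not involve the signal-to-noise
ratio. The two methods differ only through $V_w$, which is governed by
frequencies of order $\delta\theta_0$. There the spectrum of the signal is of
order $1/\delta$, while that of the noise is constant. After rescaling, the
empirical variance points in the direction $\varphi_\nu$ and the range score in
the direction $\rho$. As $\int_\RR\varphi_\nu\rho=1$, the number
$1/\ineff(\nu)$ is the squared cosine of the angle between
$(1+x^2)^{-\nu-1/2}$ and $(1+x^2)^{-1}$ in $L^2(\RR)$. It equals $1$ if and
only if $\nu=1/2$. For $c$, the leading term $1/A$ comes from the common
equation alone, which accounts for full efficiency.

Like Girard's theorems, ours concerns consistent roots and iterated limits. We
have not rederived the limits of the estimating function away from the true
parameter (Parts 1 and 2 of his Theorem 3.1), because the argument does not use
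them. Nor do we treat the infill regime $\delta=1/n$. For ML with measurement
errors in that regime, see Castruccio (2026).

\bigskip\bigskip
\noindent\textbf{REFERENCES}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Bachoc, F., 2020. Asymptotic analysis of maximum likelihood estimation of
covariance parameters for Gaussian processes: an introduction with proofs.
arXiv:2009.07002.

Cai, C., Shang, Y., Zhang, C., 2026. Local asymptotic normality for mixed
fractional Ornstein-Uhlenbeck process under high-frequency observation.
arXiv:2603.16785.

Castruccio, S., 2026. Efficient estimation for Gaussian fields under infill
asymptotics: a unified theory. arXiv:2612.19977.

Cox, D.R., Reid, N., 1987. Parameter orthogonality and approximate conditional
inference. J. Roy. Statist. Soc. B, 49, 1--39.

Cram\'er, H., 1946. Mathematical Methods of Statistics. Princeton University
Press.

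Girard, D.A., 2009. Asymptotic near-efficiency of the ``Gibbs-energy (GE) and
empirical-variance'' estimating functions for fitting Mat\'ern models -- II:
Accounting for measurement errors via ``conditional GE mean''. arXiv:0909.1046.
(First posted in 2009; the title and statement numbers are those of version 3.)

Girard, D.A., 2016. Asymptotic near-efficiency of the ``Gibbs-energy and
empirical-variance'' estimating functions for fitting Mat\'ern models -- I:
Densely sampled processes. Statistics \& Probability Letters, 110, 191--197.

Gong, G., Samaniego, F.J., 1981. Pseudo maximum likelihood estimation: theory
and applications. Ann. Statist., 9, 861--869.

Gray, R.M., 2006. Toeplitz and circulant matrices: a review. Foundations and
Trends in Communications and Information Theory, 2, 155--239.

Kessler, M., Lindner, A., S{\o}rensen, M., 2012. Statistical Methods for
Stochastic Differential Equations. CRC Press.

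Neyman, J., 1959. Optimal asymptotic tests of composite statistical hypotheses.
In: Probability and Statistics, The Harald Cram\'er Volume. Wiley, 213--234.

Parke, W.R., 1986. Pseudo maximum likelihood estimation: the asymptotic
distribution. Ann. Statist., 14, 355--357.

Stein, M.L., 1999. Interpolation of Spatial Data: Some Theory for Kriging.
Springer.

Zhang, H., 2004. Inconsistent estimation and asymptotically equal
interpolations in model-based geostatistics. J. Amer. Statist. Assoc., 99,
250--261.

}

\bigskip\bigskip
\noindent{\large\textbf{APPENDIX}}

\head{Proof of Lemma 2.1.} 1) Put $z_k:=x+2\pi k/\alpha$, so that
$\alpha g_\nu(\alpha x)=\sum_k\varphi_\nu(z_k)$. For $k\ne0$ we have
$|z_k|\ge\pi|k|/\alpha\ge|x|$. The terms with $k\ne0$ therefore sum to at most
$2C_\nu\sum_{k\ge1}(\alpha/(\pi k))^{2\nu+1}$, which is the first bound. Next,
$\varphi_{\nu+1}(z_k)=\rho(z_k)\varphi_\nu(z_k)\le\rho(x)\varphi_\nu(z_k)$ for
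every $k$. Summing over $k$ and using $s\le g_{\nu+1}/g_\nu$ gives the second
bound.

2) Substitute $\lambda=\alpha x$ in each integral. By Part 1,
$\alpha u(\alpha x)=\varphi_\nu(x)+O(\alpha)$ uniformly on
$|x|\le\pi/\alpha$. The error has $L^2$ norm $O(\alpha^{1/2})$ on this
interval, which gives the limit of $\alpha U$. Part 1, used for $\nu$ and
$\nu+1$, also shows that $a(\alpha x)\to1$ and $s(\alpha x)\to\rho(x)$ for each
fixed $x$. So $A/\alpha\to\infty$ by Fatou's lemma. Since
$s(\alpha x)\le\rho(x)$, dominated convergence gives the limit of $S/\alpha$,
and $qA=\int as\le\alpha\int_\RR\rho$.\eop

\head{Proof of Lemma 2.2.} Let $\ell:=(2\pi C_\nu c_0\delta^{2\nu})^{1/p}$, so
that $\ell\to0$ and $\alpha/\ell\to0$. By (2.5), uniformly on $[-\pi,\pi]$,
\[
r(\lambda):=2\pi b_0g_\nu(\lambda)
=\ell^p(\alpha^2+\lambda^2)^{-p/2}+O(\ell^p).
\]
Now $a^2=(r/(1+r))^2$ is a Lipschitz function of $r\ge0$. Substituting
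$\lambda=\ell z$, we get
\[
\frac A\ell=\int_{-\pi/\ell}^{\pi/\ell}
\frac{dz}{\big(1+(\alpha^2/\ell^2+z^2)^{p/2}\big)^2}+O(\ell^{p-1})
\ \longrightarrow\ \int_\RR\frac{dz}{(1+|z|^p)^2},
\]
since the integrand is dominated by its limit. The last integral is a Beta
integral, equal to $2\,\Gamma(2-1/p)\,\Gamma(1+1/p)$.\eop

\head{Matrix bounds.} In the remaining proofs $\delta$ is fixed. Let
$\|\cdot\|$ and $\|\cdot\|_F$ be the operator and Frobenius norms. For a
continuous $2\pi$-periodic $\psi$, let $T(\psi)$ be the $n\times n$ matrix with
entries $(2\pi)^{-1}\int\psi(\lambda)e^{i(j-k)\lambda}d\lambda$. By Parseval's
identity, $\|T(\psi)\|\le\sup|\psi|$. At any parameter value,
$\Sigma=T(1+2\pi bg_\nu)$ and $\|\Sigma^{-1}\|\le1$. Hence, by (2.2), the
matrices $\Sigma$, $\Sigma^{-1}$, $M_w$ and their derivatives of any fixed
order are bounded in operator norm, uniformly in $n$ and on compact parameter
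sets.

Let $\Sigma_0$ be the true covariance matrix, and let $M$ be symmetric with
bounded norm. Diagonalizing $\Sigma_0^{1/2}M\Sigma_0^{1/2}$ gives
\[
\y^TM\y-\tr M\Sigma_0=\sum_{j=1}^n\mu_j(\xi_j^2-1), \tag{A.1}
\]
with bounded $\mu_j$ and independent standard normal $\xi_j$. The variance of
this sum is $2\tr[(M\Sigma_0)^2]=O(n)$.

\head{Proof of Lemma 3.1.} We use the standard notion of asymptotically
equivalent matrices (see Gray, 2006). For sequences of bounded operator norm,
write $X\approx Y$ if $\|X-Y\|_F=o(\sqrt n)$. This relation is preserved by
products, and it implies $\tr X-\tr Y=o(n)$. We have
$T(\psi_1)T(\psi_2)\approx T(\psi_1\psi_2)$. Indeed, for trigonometric
polynomials the two sides differ in a bounded number of entries. The general
case follows by uniform approximation, since $\|X\|_F\le\sqrt n\|X\|$.

Put $f:=2\pi b_0u$, so that $\Sigma_0=T(f)$. Multiplying
$\Sigma_0T(1/f)\approx I_n$ by $\Sigma_0^{-1}$ gives
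$\Sigma_0^{-1}\approx T(1/f)$. At $\eta=0$, (3.1) gives
$\partial_\gamma\Sigma=T(af)$ and $\partial_t\Sigma=-T(sf)$. Hence
$M_w\approx T(w/f)$ for each of the three labels, and, at $\eta=0$,
\[
\frac{2\pi}n\tr(M_w\Sigma M_{w'}\Sigma)\to\int ww',\qquad
\frac{2\pi}n\tr(M_w\partial_\gamma\Sigma)\to\int wa,\qquad
\frac{2\pi}n\tr(M_w\partial_t\Sigma)\to-\int ws. \tag{A.2}
\]

1) A linear combination $\sqrt n\sum_wk_wQ_w(0)$ is $n^{-1/2}$ times a sum of
the form (A.1), with $M=2\pi\sum_wk_wM_w$. By (A.2) its variance tends to
$4\pi\int(\sum_wk_ww)^2$. The third absolute moments of its summands add up to
$O(n^{-1/2})$. Lyapunov's theorem (or Chebyshev's inequality, if the limiting
variance is zero) and the Cram\'er--Wold device give the claim.

2) For $\partial\in\{\partial_\gamma,\partial_t\}$,
\[
\partial Q_w=\frac{2\pi}n\big(\y^T(\partial M_w)\y-\tr(\partial M_w)\Sigma\big)
-\frac{2\pi}n\tr(M_w\partial\Sigma).
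\]
At $\eta=0$ the first term is $O_P(n^{-1/2})$ by (A.1), and (A.2) gives the
limit of the second. On $|\eta|\le1$ the second derivatives of $Q_w$ are
bounded by a constant times $1+\y^T\y/n$, which is $O_P(1)$. Taylor's formula
yields (3.3).\eop

\head{Proof of Lemma 3.2.} This is the usual argument; compare Bachoc (2020,
Section 3.1). ML minimizes $L_n:=n^{-1}(\log\det\Sigma+\y^T\Sigma^{-1}\y)$. We
work on a compact rectangle containing the given set, and put
$\bar L_n:=\E L_n$. The function $L_n-\bar L_n$ tends to $0$ in probability at
each point by (A.1), and it has an $O_P(1)$ Lipschitz constant. Using a finite
net, we get $\sup|L_n-\bar L_n|\to0$ in probability.

The eigenvalues $e_j$ of $\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}$ stay in a fixed
compact subset of $(0,\infty)$, and
$\sum_j(e_j-1)^2\ge\|\Sigma-\Sigma_0\|_F^2/\|\Sigma\|^2$. So, for some
$\kappa>0$ and all $n\ge2$,
\[
\bar L_n(b,\theta)-\bar L_n(b_0,\theta_0)=\frac1n\sum_j(e_j-1-\log e_j)
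\ge\frac\kappa n\|\Sigma-\Sigma_0\|_F^2\ge\kappa\,d(b,\theta),
\]
where $d(b,\theta):=(b-b_0)^2+(bK(\delta\theta)-b_0K(\delta\theta_0))^2$ comes
from the three central diagonals. At a maximizer of the likelihood, therefore,
$\kappa d\le2\sup|L_n-\bar L_n|$, which tends to $0$ in probability. The
function $d$ is continuous and, by (2.3), vanishes only at $(b_0,\theta_0)$.
Compactness gives the claim.\eop

\end{document}
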